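\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\DontPrintSemicolon

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\Pint}{\mathcal{P}_{\mathrm{int}}}
\newcommand{\Pexp}{\mathcal{P}_{\exp}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\gT}{\lceil g(T)\rceil}
\newcommand{\TAF}{\texttt{TA-F}}
\newcommand{\ELF}{\texttt{EL-F}}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
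\newtheorem{remark}[theorem]{Remark}

\title{Scale-Free Bandits with Optimal Regret Tails\\ under a Finite Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits whose rewards are only known to have finite means. For sub-exponential rewards and an exploration schedule $g(t)=\omega(\log t)$, \citet{gupta} bound the expected pseudo-regret of their policy \ELF{} by $\Delta g(T)+\mathcal O(1)$, where $\Delta$ is the sum of the gaps. They also find its exact tail exponent for two Gaussian arms, linear deviations and slowly varying $g$. We introduce \TAF, an anytime, scale-invariant policy that ranks arms by trimmed means and explores more when later samples of an arm contradict earlier ones. On \emph{every integrable instance}, its pseudo-regret $R(T)$ has the almost-sure asymptotics of \ELF{} and satisfies $\E[R(T)]\le\Delta\gT+o(1)$. For concave sublinear or slowly varying schedules, we determine its exact tail exponent for any number of arms and for both linear and sublinear deviations, outside explicit boundary cases. The exponent is a sum of Cram\'er rate functions. No anytime policy with the same budget of suboptimal pulls improves it on any instance. Both results require a new policy: \ELF{} can have expected regret $T^{1-o(1)}$ when all moments are finite, and its tail exponent can be suboptimal by an arbitrarily large factor on three bounded arms.
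\end{abstract}

\section{Introduction}

In a stochastic bandit, a learner repeatedly pulls one of $K\ge2$ arms and receives a reward drawn from that arm's unknown law. An instance is a vector $\underline P=(P_1,\dots,P_K)$ of such laws. Write $\mu_i=m(P_i)$ for the means, $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $\Delta=\sum_i\Delta_i$. If $N_i(t)$ counts the pulls of arm $i$ before round $t$, the pseudo-regret is $R(T)=\sum_i\Delta_iN_i(T+1)$. These definitions need only finite means.

Logarithmic expected regret \citep{lai,burnetas} needs much more, such as a known range or a known moment bound. Without this knowledge, a policy with sub-polynomial regret on all instances must have regret $\omega(\log T)$. Any such rate can be attained if some moment of order greater than one is finite \citep{ashutosh}. On the pathwise side, the $g$-Forcing policy of \citet{cowan} keeps every pull count near or above a schedule $g(t)$ and is otherwise greedy. It satisfies $R(T)/g(T)\to\Delta$ almost surely for integrable rewards.

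The closest work to ours is that of \citet{gupta}. Their policy \ELF{} adds an empirical-likelihood index to $g$-Forcing. Their main theorem (Theorem~5.1 there) retains the almost-sure limit and adds the bound $\E[R(T)]\le\Delta g(T)+C_{\underline P}$ for sub-exponential rewards. For the same class they prove tails of order $e^{-\Omega(g(x))}$. The constant in this exponent is identified, and shown to be optimal, for linear deviations on two Gaussian arms with a common variance and slowly varying $g$. They leave heavy tails open. This raises the following question.
\begin{quote}
Can one policy keep the regret $\Delta g(T)$ under a finite mean alone, and also make large regret as rare as this budget allows on each instance?
\end{quote}
We show that it can. Our policy \TAF{} (Trimmed and Audited Forcing) makes two changes to $g$-Forcing. Its index is a trimmed mean whose trimming fraction vanishes slowly. It also \emph{audits} its data: when the first $n$ rewards of an arm disagree with its later rewards, every arm is sampled far more than $n$ times. Audits are asymptotically free, and with overwhelming probability they stop the policy from moving from one long-played suboptimal arm to a better suboptimal arm. This is the main new idea behind the optimal exponents.

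\paragraph{Contributions.} All guarantees hold on every integrable instance, and ties between means are allowed.
\begin{itemize}
\item \textit{Almost-sure and expected regret.} There is an almost surely finite random variable $Z$ such that $R(T)\le\Delta\max\{\gT,Z\}$ for all $T$. If $g(t)=\omega(\log t)$, all moments of $Z$ are finite, and $\E[R(T)]\le\Delta\gT+o(1)$ (Theorem~\ref{thm:main}).

\item \textit{Exact regret tails.} Let $x_T=\omega(g(T))$ and $x_T/T\to c$, and let $d$ be the smallest gap exceeding $c$. Under mild regularity of $g$, and outside two boundary cases,
\[
\frac{\log\PP[R(T)>x_T]}{g(x_T/d)}\ \longrightarrow\ -\sum_{i:\Delta_i<d}I_{P_i}(\mu^*-d),
\]
where $I_P$ is the lower-tail Cram\'er function of $P$. For slowly varying $g$, this holds down to $x_T=\Delta\gT$. It then also gives the exact exponent of the expected excess over $\Delta\gT$ (Theorem~\ref{thm:tail} and Corollary~\ref{cor:exact}).

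\item \textit{Optimality.} No policy that pulls each suboptimal arm at most $(1+o(1))g(T)$ times has a better exponent on any instance (Proposition~\ref{prop:lower}). If only the total expected regret is constrained, the exponents are Pareto optimal over sub-exponential instances (Proposition~\ref{prop:pareto}).

\item \textit{Separation.} \ELF{} has neither our expected-regret guarantee nor our tail guarantee, whatever its radius (Section~\ref{sec:false}).
\end{itemize}

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Algorithm & Reward class & Expected regret & Optimal tail exponent\\
\midrule
$g$-Forcing, original analysis & integrable & a.s.\ bounds only & not analyzed\\
\texttt{R-UCB-G} & finite $(1+\epsilon)$-moment & $\mathcal O(g(T))$ & not analyzed\\
\ELF & sub-exponential & $\Delta g(T)+\mathcal O(1)$ & two Gaussian arms\\
\midrule
\TAF{} (this paper) & integrable & $\Delta\gT+o(1)$ & $K$ integrable arms\\
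\bottomrule
\end{tabular}
\caption{Comparison with \citet{cowan}, \citet{ashutosh} and \citet{gupta}, in that order, for $g=\omega(\log t)$.}
\end{table}

\noindent\textbf{Organization.} Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:false} gives two failures of \ELF, which lead to the algorithm in Section~\ref{sec:alg}. Sections~\ref{sec:regret} and~\ref{sec:tails} state the regret and tail results. Appendix~\ref{app:related} discusses related work, and Appendix~\ref{app:proofs} contains the full proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Bandit conventions.} The $n$th pull of arm $i$ returns $X_{i,n}\sim P_i$. These variables are independent of each other and of the policy's randomization. Policies do not know the horizon, and $A_t$ is the arm pulled in round $t$. Instances have at least one suboptimal arm. The smallest and largest positive gaps are $\dmin$ and $\Delta_{\max}$. We write $\Pint$ for the integrable laws and $\Pexp$ for the laws whose moment generating function is finite near zero.

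Let $F_i$ be the distribution function of $P_i$, and let $\hat F_{i,n}$ be the empirical distribution function of $X_{i,1},\dots,X_{i,n}$. Quantiles are $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, and $\|\cdot\|$ is the supremum norm. We set $\sup\emptyset=0$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} states that, for every law, $n\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:dkw}
\PP\bigl[\|\hat F_{i,n}-F_i\|>\epsilon\bigr]\le2e^{-2n\epsilon^2}.
\end{equation}

\paragraph{Schedules.} A \emph{schedule} is a non-decreasing, unbounded function $g:[1,\infty)\to(0,\infty)$. It is \emph{regular} if
\begin{equation}\label{eq:regular}
g(t)=o(t)\qquad\text{and}\qquad\liminf_{t\to\infty}g(ut)/g(t)\ge u\quad\text{for all }u\in(0,1).
\end{equation}
Concave sublinear schedules are regular. So are slowly varying schedules, for which $g(ut)/g(t)\to1$ for all $u>0$.

\paragraph{Rate functions.} For $P\in\Pint$, $y\in\mathbb R$ and $D\ge0$, define
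\[
I_P(y)=\sup_{\lambda\ge0}\bigl\{-\log\E_P[e^{-\lambda(X-y)}]\bigr\}\in[0,\infty],
\qquad
J(D)=\sum_{i:\Delta_i<D}I_{P_i}(\mu^*-D).
\]
The function $I_P$ is convex and vanishes on $[m(P),\infty)$. For $y<m(P)$, it is positive exactly when $P$ has a \emph{light left tail}, meaning that $\E_P[e^{-\lambda X}]<\infty$ for some $\lambda>0$. The sum defining $J$ is unchanged if it runs over all arms. Hence $J$ is convex with $J(0)=0$, and
\begin{equation}\label{eq:convex}
(d/D)\,J(D)\ge J(d)\qquad\text{for }0<d\le D.
\end{equation}
We call a positive gap $d$ \emph{degenerate} if some arm with $\Delta_i<d$ has $P_i(X<\mu^*-d)=0<P_i(X=\mu^*-d)$. That is, the lowest support point of a better arm is an atom located exactly at $\mu^*-d$. This never happens for continuous laws, or for Bernoulli laws with positive means.

\section{A false start: empirical likelihood with fixed forcing}\label{sec:false}

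One might hope to sharpen the analysis of \ELF{} without changing the policy. It pulls a least-sampled arm whenever $\min_iN_i(t)<g(t)$. Otherwise it maximizes an index which, for rewards $X_1,\dots,X_n$ and a fixed radius $C\ge0$, equals
\[
\sup\Bigl\{\sum_{j}p_jX_j:\ p_j>0,\ \sum_jp_j=1,\ \prod_jnp_j\ge e^{-C}\Bigr\}.
\]
Two examples, valid for every $C$, rule this out.

\begin{remark}[Heavy tails cause almost linear regret]\label{rem:heavy}
Let $P_2=\delta_0$. Let arm $1$ return $1$ with probability $3/4$ and $-Y^2$ otherwise, where $Y$ is standard exponential. All moments are finite, and $\Delta=\mu_1=1/4$. By the AM--GM inequality, $\prod_{j\ge2}np_j\le e$, so feasible weights have $p_1\ge e^{-C-1}/n$. On the event $X_{1,1}<-e^{C+1}\gT$, the index of arm $1$ is therefore negative at every sample size $n\le\gT$. That arm then receives only forced pulls up to round $T$, and
\[
\E[R(T)]\ \ge\ \tfrac1{16}\bigl(T-\gT\bigr)\exp\Bigl(-\sqrt{e^{C+1}\gT}\Bigr).
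\]
This is $T^{1-o(1)}$ whenever $g(t)=o(\log^2t)$, for instance when $g(t)\sim\log t\log\log t$.
\end{remark}

\begin{remark}[Two successive mistakes spoil the exponent]\label{rem:three}
Take $g(t)=\sqrt{t/2}$, $q\in(0,1/4)$, and
\[
P_1=\tfrac12\delta_0+\tfrac12\delta_6,\qquad P_2=q\delta_0+(1-q)\delta_2,\qquad P_3=\delta_1 .
\]
Then $\Delta_2=1+2q$ and $\Delta_3=2$. Choose $\theta\in(0,1)$ with $\log2+\sqrt\theta\log(1/q)<1$, and put $c=\Delta_2+\theta(\Delta_3-\Delta_2)/2$.

Suppose that the first $\gT$ rewards of arm $1$ and the first $\lceil g(\theta T)\rceil$ rewards of arm $2$ are zero. Then arm $1$ gets only forced pulls up to round $T$, and arm $2$ gets only forced pulls up to round $\theta T$. Thus $R(T)\ge\Delta_2T+(\Delta_3-\Delta_2)\theta T-o(T)>cT$. Computing the probability of this event gives, for large $T$,
\[
\PP[R(T)>cT]\ge e^{-g(T)}\qquad\text{under }\ELF.
\]
On the other hand, $J(2)\ge I_{P_2}(1)\ge\frac12\log\frac1{4q}$ and $g(cT/2)\ge g(T)/\sqrt2$. Theorem~\ref{thm:tail} below therefore gives $\PP[R(T)>cT]\le(4q)^{g(T)/3}$ under \TAF{} for large $T$. The ratio of the exponents is unbounded as $q\to0$.
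\end{remark}

The second example uses only that the index of a constant sample is that constant. Changing the estimator will not repair it. However, the bad run contains a warning: the later rewards of arm $2$ look nothing like its first ones. Our policy reacts to this warning.

\section{Algorithm}\label{sec:alg}

A \emph{tuning function} is a non-decreasing, unbounded $r:[1,\infty)\to[1,\infty)$ such that $r(1)=1$ and $r(n)/n^{1/4}$ is non-increasing. It determines a trimming fraction, an audit size and a concentration rate:
\[
\alpha(n)=\frac1{4r(n)},\qquad H(n)=n\,r(n)^5,\qquad\psi(n)=\frac n{r(n)^2}.
\]
We set $H(0)=0$. The index of arm $i$ after $n$ pulls is the trimmed mean
\[
U_{i,n}=\frac1{1-2\alpha(n)}\int_{\alpha(n)}^{1-\alpha(n)}\hat F_{i,n}^{-1}(u)\,du .
\]
A sample size $n\in\N$ is \emph{refuted} at round $t$ if
\[
\|\hat F_{i,n}-\hat F_{i,n'}\|>\alpha(n)/2\qquad\text{for some arm $i$ and some $n'$ with }n<n'\le N_i(t).
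\]

\begin{algorithm}[h]
\caption{\TAF: Trimmed and Audited Forcing}
\KwIn{$K$, schedule $g$, tuning function $r$. Ties go to the smallest label.}
\For{$t=1,2,\dots$}{
$V_t\gets$ the largest sample size refuted at round $t$, or $0$ if there is none\;
\eIf{$\min_iN_i(t)<\max\{g(t),H(V_t)\}$}{
Pull $A_t\in\operatorname{argmin}_iN_i(t)$ \hfill(forced round)\;
}{
Pull $A_t\in\operatorname{argmax}_iU_{i,N_i(t)}$ \hfill(greedy round)\;
}
}
\end{algorithm}

The decisions are unchanged if all rewards are transformed by $x\mapsto ax+b$ with $a>0$. We say that $r$ is \emph{adapted} to $g$ if
\begin{align}
\psi(g(t))&=\omega(\log t)&&\text{in case }g(t)=\omega(\log t),\label{eq:R1}\\
H(H(g(t)))&=o(t)&&\text{in case }g(t)=o(t).\label{eq:R2}
\end{align}
From now on \TAF{} uses an adapted $r$. The single choice $r(n)=(1+\log n)^{1/4}$ works for schedules of order $\log t\log\log t$, $\log^2t$ and $t^\beta$ with $0<\beta<1$. In general, adaptation places no restriction on $g$.

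\begin{lemma}\label{lem:tuning}
For every schedule $g$ and every positive function $\phi=o(g)$, some tuning function adapted to $g$ satisfies $\psi(g(t))=\omega(\phi(t))$.
\end{lemma}

\section{Almost Sure and Expected Regret Analysis}\label{sec:regret}

We control all horizons at once through the largest count that ever exceeds the schedule,
\[
Z=\sup\bigl\{N_i(T+1):\ \Delta_i>0,\ T\in\N,\ N_i(T+1)>\gT\bigr\}.
\]
By definition,
\begin{equation}\label{eq:Z}
R(T)\le\Delta\max\{\gT,Z\}\qquad\text{for all }T .
\end{equation}

\begin{theorem}\label{thm:main}
Let $g$ be a schedule and $\underline P\in\Pint^K$. Under \TAF, $Z<\infty$ almost surely, and the following hold.
\begin{enumerate}
\item If $g(t+1)-g(t)\to0$, then almost surely, for all large $T$,
\[
\Delta\lceil g(T-K)\rceil\le R(T)\le\Delta\gT .
\]
The lower bound holds from a deterministic time on. In particular, $R(T)/g(T)\to\Delta$ almost surely.
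\item If $g(t)=\omega(\log t)$, all moments of $Z$ are finite. For every $p\ge0$ and $T\in\N$,
\[
\E[R(T)]\le\Delta\gT+\frac{\Delta\,\E[Z^{p+1}]}{g(T)^p}.
\]
\item If $g(t)=o(t)$, there is an instance-dependent $z_0<\infty$ such that, for every $T$ and every $x\ge\Delta\max\{\gT,z_0\}$,
\[
\PP[R(T)>x]\le2^{18}K\exp\bigl(-\psi(g(x/\Delta))/256\bigr).
\]
\end{enumerate}
\end{theorem}

Part 1 and the case $p=0$ of part 2 give both conclusions of \citet[Theorem 5.1]{gupta}, without the sub-exponential assumption. Any $p>0$ makes the instance-dependent remainder vanish.

\begin{proofsketch}
Let $W$ be the last sample size at which some empirical distribution function is inaccurate. Its tail has a distribution-free bound. No size above $W$ is ever refuted, and greedy rounds are correct once $g(t)$ exceeds both $W$ and a deterministic constant. Earlier mistakes count toward the quota $g(T)$, so their cost enters through a maximum rather than a sum. See Appendix~\ref{app:regret}.
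\end{proofsketch}

The next lemma makes the first steps precise. Define
\begin{align*}
W&=\sup\bigl\{n\in\N:\ \max_i\|\hat F_{i,n}-F_i\|>\alpha(n)/4\bigr\},\\
b(n)&=2\max_i\ \sup_{A}\int_A|F_i^{-1}(u)-\mu_i|\,du ,
\end{align*}
where $A$ ranges over subsets of $(0,1)$ of Lebesgue measure at most $2\alpha(n)$. Integrability implies $b(n)\downarrow0$.

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item[(i)] If $\|\hat F_{i,n}-F_i\|\le\alpha(n)$, then $|U_{i,n}-\mu_i|\le b(n)$.
\item[(ii)] $V_t\le W$ for all $t$.
\item[(iii)] $\PP[W\ge\ell]\le2^{18}Ke^{-\psi(\ell)/256}$ for all real $\ell\ge1$.
\end{enumerate}
\end{lemma}

\section{Pseudo-regret Tail Characterization}\label{sec:tails}

In this section $g$ is regular. It need not grow faster than $\log t$.

\begin{definition}
A \emph{deviation sequence} is a sequence $x_T\ge\Delta\gT$ such that $x_T/T\to c\in[0,\Delta_{\max})$, where $c$ is not one of the positive gaps. Unless $g$ is slowly varying, we also require $x_T=\omega(g(T))$. Its \emph{critical gap} is $d=\min\{\Delta_i:\Delta_i>c\}$.
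\end{definition}

\begin{theorem}[Regret tail bound]\label{thm:tail}
Let $g$ be regular and $\underline P\in\Pint^K$. Under \TAF:
\begin{enumerate}
\item[(i)] $\displaystyle\limsup_{z\to\infty}\frac{\log\PP[Z>z]}{g(z)}\le-J(\dmin)$.
\item[(ii)] For every deviation sequence with critical gap $d$,
\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\frac{\log\PP[R(T)>x_T]}{g(x_T/d)}\le-J(d).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Suppose the policy plays a suboptimal arm for a long time and later plays a better suboptimal arm for a long time. The second arm was underestimated at first, and its later rewards refute that early sample. The resulting audit finds an optimal arm. So, outside a negligible event, almost all regret comes from a single gap $D\ge d$ (Lemma~\ref{lem:trap}). To collect regret $x$, every better arm must look no better than $\mu^*-D$ after about $g(x/D)$ samples. The trimmed mean has Cram\'er-rate lower deviations (Lemma~\ref{lem:cramer}), so the cost in the exponent is $J(D)g(x/D)$. By \eqref{eq:regular} and \eqref{eq:convex}, the cheapest choice is $D=d$. See Appendix~\ref{app:upper}.
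\end{proofsketch}

Part (i) and \eqref{eq:Z} also give a finite-time bound. For each $a<J(\dmin)$ there is $C_a<\infty$ such that $\PP[R(T)>x]\le C_ae^{-ag(x/\Delta)}$ for all $T$ and all $x\ge\Delta\gT$. One can take $a>0$ as soon as a single optimal arm has a light left tail.

For the lower bound, call a class $\mathcal L\subseteq\Pint$ \emph{closed under reweighting} if, with each $P$, it contains every law with bounded support and a bounded density with respect to $P$. Examples are $\Pint$, $\Pexp$, the laws on $[0,1]$ and the Bernoulli laws. A policy \emph{respects the budget $g$ on $\mathcal L$} if, on each instance in $\mathcal L^K$, at least one of the following holds:
\begin{itemize}
\item $\E[N_i(T+1)]\le(1+o(1))g(T)$ for all suboptimal $i$;
\item $\PP[N_i(T+1)>(1+\delta)g(T)]\to0$ for all suboptimal $i$ and all $\delta>0$.
\end{itemize}
Since $Z<\infty$, \TAF{} respects the budget on $\Pint$.

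\begin{proposition}[Lower bound]\label{prop:lower}
Let $g$ be regular and let $\mathcal L$ be closed under reweighting. Let $\underline P\in\mathcal L^K$, and let $x_T$ be a deviation sequence whose critical gap $d$ is not degenerate. Every policy that respects the budget $g$ on $\mathcal L$ satisfies
\[
\liminf_{T\to\infty}\frac{\log\PP[R(T)>x_T]}{g(x_T/d)}\ge-J(d).
\]
\end{proposition}

\begin{proofsketch}
Tilt each arm with $\Delta_i<d$ so that its mean falls just below $\mu^*-d$. On the new instance, these arms get about $g(x_T/d)$ pulls at most by round $x_T/d$. On the original instance, that behaviour costs regret about $x_T$. A change of measure compares the two probabilities. See Appendix~\ref{app:lower}.
\end{proofsketch}

Let $T^*=\sup\{T:R(T)>\Delta\gT\}$ be the last time at which the almost-sure upper bound of Theorem~\ref{thm:main} fails.

\begin{corollary}[Exact exponents]\label{cor:exact}
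Let $g$ be regular and $\underline P\in\Pint^K$. Under \TAF, every deviation sequence with a non-degenerate critical gap $d$ satisfies
\[
\lim_{T\to\infty}\frac{\log\PP[R(T)>x_T]}{g(x_T/d)}=-J(d).
\]
If $g$ is slowly varying, $g(t)=\omega(\log t)$ and $\dmin$ is not degenerate, then also
\[
\lim_{T\to\infty}\frac{\log\PP[T^*\ge T]}{g(g(T))}
=\lim_{T\to\infty}\frac{\log\E\bigl[(R(T)-\Delta\gT)^+\bigr]}{g(g(T))}=-J(\dmin).
\]
For any policy that respects the budget as in Proposition~\ref{prop:lower}, the three corresponding lower limits are at least these values.
\end{corollary}

For Gaussian arms, $J(d)=\sum_{i:\Delta_i<d}(d-\Delta_i)^2/(2\sigma_i^2)$. With two arms this is the exponent of \citet[Corollary 6.3]{gupta}. Taking $\mathcal L$ to be the Bernoulli laws shows that even knowing this parametric family does not improve the exponent. If no optimal arm has a light left tail, then $J(\dmin)=0$, and the budget rules out tails of order $e^{-\Omega(g(x))}$. Even then, Theorem~\ref{thm:main}(3) and Lemma~\ref{lem:tuning} give $e^{-\omega(\phi(x/\Delta))}$ for any prescribed $\phi=o(g)$.

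With more than two arms, a bound on total regret is weaker than a bound for each arm. The next result shows that this freedom cannot improve one exponent without worsening another.

\begin{proposition}[Pareto optimality]\label{prop:pareto}
Let $g$ be regular. Suppose that, on every instance in $\Pexp^K$, a policy satisfies $\E[R(T)]\le(1+o(1))\Delta g(T)$ and satisfies \eqref{eq:upper} for all $x_T=cT$ with $0<c<\dmin$. Then $\E[N_i(T+1)]/g(T)\to1$ for every suboptimal arm of every such instance. In particular, Proposition~\ref{prop:lower} applies to this policy with $\mathcal L=\Pexp$.
\end{proposition}

\section{Conclusion \& Discussion}

A finite mean suffices for expected regret $\Delta\gT+o(1)$ with any super-logarithmic schedule. For regular schedules, the same policy attains the best tail exponent that its exploration budget permits, instance by instance. Trimming handles heavy tails, and auditing prevents sequences of long mistakes.

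Three boundary regimes are not settled here: degenerate critical gaps, limits $x_T/T$ equal to a positive gap, and deviations of order $g(T)$ when $g$ is not slowly varying. Our constants were chosen to keep the proofs short. The instance-dependent ones are governed by the decay of $b(n)$ and can be very large. We have run no experiments and make no claim about performance at moderate horizons.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Forced exploration.} \citet{vakili} obtain nearly logarithmic regret for light tails from a deterministic exploration sequence. Our forcing rule, without audits, is that of \citet{cowan}, and Theorem~\ref{thm:main}(1) follows their argument. Studying almost-sure regret, expected regret and tails together is the programme of \citet{gupta}.

\paragraph{Heavy-tailed and scale-free bandits.} Robust indices are standard since \citet{bcl}. \citet{ashutosh} let a truncation level grow slowly to avoid knowing the moment parameters, and our vanishing trimming fraction is a scale-invariant form of that idea. \citet{ramdas} uses forced samples and clipped means under a first moment alone, inside a policy for known classes on which logarithmic regret is possible. The extension of the expected-regret order to $\Pint$ is close in spirit to these devices. Those analyses do not give tail exponents.

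\citet{hadiji} and \citet{genalti} study the trade-off between worst-case and instance-dependent regret when the scale is unknown. The latter use a known horizon, polynomial exploration and a moment of order greater than one. \citet{do} study structural conditions for adapting to unknown moments. We do not address worst-case regret.

\paragraph{Trimmed means and consistency checks.} See \citet{lm} and \citet{oor} for concentration of the trimmed mean. Bounding a mean through a uniform band for the distribution function goes back to \citet{anderson}. Checks that trigger a change of strategy are used to detect adversaries \citep{bs} and changing rewards \citep{ghatak}. Our rewards are i.i.d., and the check instead detects that a rare event has already occurred.

\paragraph{Regret tails.} Early results are due to \citet{audibert} and \citet{salomon}. \citet{simchi} find the optimal order of the trade-off between expectation and tails for light-tailed noise. \citet{fan} obtain exact tail exponents for exponential families, and \citet{panda} treat nonparametric policies with logarithmic regret, with matching bounds for finite supports. Changing all better arms at once in Proposition~\ref{prop:lower} follows \citet{fan}. So does the principle behind Proposition~\ref{prop:pareto}, that light regret tails force exploration.

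\section{Deferred proofs}\label{app:proofs}

\subsection{Preliminary lemmas}

A tuning function satisfies $r(un)\le u^{1/4}r(n)$ for $u\ge1$. Hence $r(H(n))\le r(n)^{9/4}$. Both $H$ and $\psi$ are non-decreasing, and
\begin{equation}\label{eq:growth}
\psi(n)\ge\sqrt n,\quad n\le H(n)\le n^{9/4},\quad\psi(H(n))\ge n\sqrt{r(n)},\quad H(H(n))\le n\,r(n)^{17}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tuning}]
If $g=\omega(\log t)$, replace $\phi$ by $\max\{\phi,\log t\}$. Put $w(t)=\min\{g(t)/\phi(t),\,t/g(t)\}$ if $g=o(t)$, and $w=g/\phi$ otherwise. Then $w(t)\to\infty$, so
\[
v(n)=\max\Bigl\{1,\ \inf_{t:\,g(t)\ge n}w(t)^{1/18}\Bigr\}
\]
is non-decreasing and unbounded. Define
\[
r(n)=\min\Bigl\{n^{1/4},\ \inf_{1\le k\le n}v(k)(n/k)^{1/4}\Bigr\},
\]
with $k$ real. Clearly $r(1)=1$, $1\le r\le v$, and $r(n)/n^{1/4}$ is non-increasing. When $n$ increases to $n'$, the old terms in the infimum increase and the new ones are at least $v(n)\ge r(n)$. So $r$ is non-decreasing. Splitting at $k=\sqrt n$ gives $r(n)\ge\min\{n^{1/8},v(\sqrt n)\}\to\infty$.

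For large $t$ we have $r(g(t))\le w(t)^{1/18}$, and so $\psi(g(t))/\phi(t)\ge w(t)^{8/9}\to\infty$. If $g=o(t)$, then \eqref{eq:growth} gives $H(H(g(t)))/t\le w(t)^{-1/18}\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
(i) Write $\alpha=\alpha(n)\le1/4$. For $u\in(\alpha,1-\alpha)$, the hypothesis gives $F_i^{-1}(u-\alpha)\le\hat F_{i,n}^{-1}(u)\le F_i^{-1}(u+\alpha)$. Integrating, and using $\int_0^1(F_i^{-1}-\mu_i)=0$, we get
\[
-\int_{1-2\alpha}^1(F_i^{-1}-\mu_i)\ \le\ (1-2\alpha)(U_{i,n}-\mu_i)\ \le\ -\int_0^{2\alpha}(F_i^{-1}-\mu_i).
\]
The claim follows since $1-2\alpha\ge1/2$.

(ii) If $W<n<n'$, then $\|\hat F_{i,n}-\hat F_{i,n'}\|\le\alpha(n)/4+\alpha(n')/4\le\alpha(n)/2$ for every $i$.

(iii) By \eqref{eq:dkw}, a union bound and \eqref{eq:growth},
\[
\PP[W\ge\ell]\le2K\sum_{n\ge\ell}e^{-\psi(n)/128}\le2Ke^{-\psi(\ell)/256}\int_0^\infty e^{-\sqrt u/256}\,du .
\]
The integral equals $2^{17}$.
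\end{proof}

Let $\gamma$ be the smallest distance between two distinct means, and fix $n_0\ge1$ with $b(n_0)<\gamma/2$. Lemma~\ref{lem:W}(i) has the following consequence.
\begin{quote}
$(\ast)$ If $n>W$ and $n\ge n_0$, then $|U_{i,n}-\mu_i|\le b(n)<\gamma/2$ for every $i$. A greedy round in which all counts satisfy these two conditions selects an optimal arm.
\end{quote}

\subsection{Almost Sure and Expected Regret Analysis}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=\sup\{t\in\N:g(t)\le\max\{W,n_0\}\}$. Consider a suboptimal arm $i$ and its last pull $t\le T$, so that $N_i(T+1)=N_i(t)+1$. If round $t$ is forced, then $N_i(t)<\max\{g(T),H(W)\}$ by Lemma~\ref{lem:W}(ii). If it is greedy, all counts are at least $g(t)$, so $(\ast)$ gives $t\le\tau$ and hence $N_i(T+1)\le\tau$. Therefore
\begin{equation}\label{eq:Zbound}
Z\le\max\{\lceil H(W)\rceil,\tau\}.
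\end{equation}
By Lemma~\ref{lem:W}(iii), $W$ is almost surely finite, and so are $\tau$ and $Z$. We also record that
\begin{equation}\label{eq:tau}
\{\tau\ge z\}\subseteq\{W\ge g(z)\}\qquad\text{whenever }g(z)>n_0 .
\end{equation}

\emph{Part 1.} The upper bound follows from \eqref{eq:Z}, since $g(T)\to\infty$. For the lower bound, call round $t$ \emph{covered} if $\min_iN_i(t)\ge g(t)$. An uncovered round pulls a least-sampled arm, so $K$ consecutive uncovered rounds raise the minimum count by at least one. Vanishing increments imply $g(T)=o(T)$. Thus, for all $T$ beyond a deterministic time, some round in $[T/2,T]$ is covered. Let $t$ be the last one. If $t+K+1\le T$, then for large $T$,
\[
\min_iN_i(t+K+1)\ge g(t)+1\ge g(t+K+1),
\]
which contradicts the choice of $t$. Hence $t\ge T-K$, and every integer $N_i(T+1)$ is at least $g(T-K)$.

\emph{Part 2.} By Lemma~\ref{lem:W}(iii) and \eqref{eq:growth}, $W$ and $H(W)$ have all moments. By \eqref{eq:tau} and \eqref{eq:R1}, $\PP[\tau\ge z]$ decays faster than every power of $z$. So \eqref{eq:Zbound} shows that $Z$ has all moments. Now take expectations in \eqref{eq:Z}, using $\max\{\gT,Z\}\le\gT+Z^{p+1}/g(T)^p$.

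\emph{Part 3.} By \eqref{eq:R2}, there is $z_0$ such that $g(z)>n_0$ and $H(g(z))+1\le z$ for all $z\ge z_0$. For these $z$, \eqref{eq:Zbound} and \eqref{eq:tau} give $\{Z>z\}\subseteq\{W\ge g(z)\}$. By \eqref{eq:Z}, $R(T)>x$ implies $Z>x/\Delta$. Apply Lemma~\ref{lem:W}(iii).
\end{proof}

\subsection{Regret Tails}

\subsubsection{Upper bound on regret tails}\label{app:upper}

We first show that trimming loses nothing in the rate of lower deviations.

\begin{lemma}\label{lem:cramer}
For every arm $i$, $y\in\mathbb R$ and $a<I_{P_i}(y)$, there is $\eta>0$ such that, for all large real $k$,
\[
\PP[\exists n\ge k:\ U_{i,n}\le y+\eta]\le e^{-ak}.
\]
\end{lemma}

\begin{proof}
We may assume $a>0$. Choose $a'\in(a,I_{P_i}(y))$ and $\lambda>0$ with $\E_{P_i}[e^{-\lambda(X-y)}]<e^{-a'}$. By dominated convergence, there are $B,\eta>0$ such that
\begin{equation}\label{eq:chernoff}
\E_{P_i}\bigl[e^{-\lambda(\min\{X,B\}-y-2\eta)}\bigr]\le e^{-a'}.
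\end{equation}
Let $\bar Y_n=\frac1n\sum_{j\le n}\min\{X_{i,j},B\}$, $h=\min\{\hat F_{i,n}^{-1},B\}$ and $\alpha=\alpha(n)$. Since $h$ is non-decreasing, its average over $(0,1-\alpha)$ is at most its average over $(\alpha,1-\alpha)$, which is at most $U_{i,n}$. Hence
\[
\bar Y_n=\int_0^1h\le(1-\alpha)U_{i,n}+\alpha B .
\]
As $\alpha(n)\to0$, for large $n$ the event $U_{i,n}\le y+\eta$ implies $\bar Y_n\le y+2\eta$. By \eqref{eq:chernoff} and Markov's inequality, this has probability at most $e^{-a'n}$. Sum over $n\ge k$ and use $a'>a$.
\end{proof}

For a positive gap $D$, let $\mathcal E_D(k,\eta)$ be the event that every arm $i$ with $\Delta_i<D$ has $U_{i,n}\le\mu^*-D+\eta$ for some $n\ge k$, where $n$ may depend on $i$. This is an intersection of events concerning different reward streams. By independence and Lemma~\ref{lem:cramer},
\begin{equation}\label{eq:ED}
\limsup_{k\to\infty,\ \eta\to0}\frac1k\log\PP[\mathcal E_D(k,\eta)]\le-J(D).
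\end{equation}

The next lemma is the only step that needs the audits. Call round $t$ \emph{$s$-trapped} if it is greedy, $A_t$ is suboptimal and $N_{A_t}(t)\ge s$. Such a round has $t>s$.

\begin{lemma}[One trap at most]\label{lem:trap}
Let $s\ge1$ satisfy $g(s)\ge n_0$ and $H(\ell_s)\le s$, where $\ell_s=H(g(s))$. On the event $\{W<\ell_s\}$:
\begin{enumerate}
\item[(a)] If a suboptimal arm $i$ is pulled in a round $t\le T$ that is not $s$-trapped, then $N_i(t+1)\le\max\{\gT,s+1\}$.
\item[(b)] If round $t$ is $s$-trapped and $\Delta_{A_t}=D$, then $\mathcal E_D(g(t),b(s))$ occurs.
\item[(c)] All arms pulled in $s$-trapped rounds have the same gap.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $s\ge\ell_s>W$ and $\ell_s\ge g(s)\ge n_0$, so $(\ast)$ applies to every sample size $n\ge\ell_s$.

(a) A forced pull has $N_i(t)<\max\{g(T),H(W)\}\le\max\{g(T),s\}$. A greedy pull that is not $s$-trapped has $N_i(t)<s$.

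(b) The round is greedy, so each arm $i$ has $N_i(t)\ge g(t)$ and
$U_{i,N_i(t)}\le U_{A_t,N_{A_t}(t)}\le\mu^*-D+b(s)$.

(c) Let $t<t'$ be $s$-trapped, with $j=A_t$ and $j'=A_{t'}$. At round $t'$, both arms have at least $s$ samples, so $(\ast)$ gives $\mu_{j'}\ge\mu_j$. Suppose that $\mu_{j'}>\mu_j$, and put $n=N_{j'}(t)$ and $n'=N_{j'}(t')$. Since round $t$ is greedy, $n\ge g(t)\ge g(s)\ge n_0$, and
\[
U_{j',n}\le U_{j,N_j(t)}<\mu_j+\gamma/2\le\mu_{j'}-\gamma/2 .
\]
Lemma~\ref{lem:W}(i) now forces $\|\hat F_{j',n}-F_{j'}\|>\alpha(n)$. In particular, $n\le W<s\le n'$. Therefore
\[
\|\hat F_{j',n}-\hat F_{j',n'}\|>\alpha(n)-\alpha(n')/4>\alpha(n)/2,
\]
and $n$ is refuted at round $t'$. That round is greedy, so every arm has at least $H(V_{t'})\ge H(n)\ge\ell_s$ samples. By $(\ast)$, the arm $j'$ is optimal, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By \eqref{eq:R2}, Lemma~\ref{lem:trap} applies to all large $s$. By Lemma~\ref{lem:W}(iii) and the bound $\psi(\ell_s)\ge g(s)\sqrt{r(g(s))}$ from \eqref{eq:growth},
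\begin{equation}\label{eq:negligible}
\frac{\log\PP[W\ge\ell_s]}{g(s)}\longrightarrow-\infty\qquad\text{as }s\to\infty .
\end{equation}

\emph{Part (i).} Take $s=z-1$. If $Z>z$, some suboptimal arm has $N_i(T+1)>\max\{\gT,s+1\}$ for some $T$. On $\{W<\ell_s\}$, its last pull up to $T$ is $s$-trapped, by Lemma~\ref{lem:trap}(a). For $D\ge\dmin$ and $t\ge s$, the event $\mathcal E_D(g(t),b(s))$ is contained in $\mathcal E_{\dmin}(g(s),b(s))$. So part (b) gives
\[
\PP[Z>z]\le\PP[W\ge\ell_s]+\PP[\mathcal E_{\dmin}(g(s),b(s))].
\]
Regularity gives $g(z-1)/g(z)\to1$, and the claim follows from \eqref{eq:ED} and \eqref{eq:negligible}.

\emph{Part (ii).} Suppose first that $g$ is slowly varying and $c=0$. Then $d=\dmin$ and $g(x_T/\Delta)/g(x_T/d)\to1$. Since $R(T)>x_T$ implies $Z>x_T/\Delta$, part (i) gives the result.

In all remaining cases $x_T=\omega(g(T))$, either by definition or because $c>0$ and $g=o(t)$. Every positive gap below $d$ is strictly below $c$. Fix $\delta\in(0,1)$ so small that all such gaps are below $(1-\delta)c$. Write $x=x_T$ and $s=\delta x/\Delta-1$. For large $T$ we have $\gT\le s+1$.

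Work on the event $\{W<\ell_s,\ R(T)>x\}$. Let $S$ be the set of arms whose last pull up to $T$ is $s$-trapped. By Lemma~\ref{lem:trap}(a), the other arms contribute at most $\Delta(s+1)=\delta x$ to $R(T)$. So $S$ is non-empty, and by part (c) its arms share one gap $D$. Let $t\le T$ be the last round in which an arm of $S$ is pulled. This round is $s$-trapped, and
\[
(1-\delta)x<D\sum_{i\in S}N_i(T+1)\le Dt\le DT .
\]
For large $T$, the choice of $\delta$ forces $D\ge d$. Also $t>(1-\delta)x/D$. By part (b),
\[
\PP[R(T)>x]\le\PP[W\ge\ell_s]+\sum_{D\ge d}\PP\bigl[\mathcal E_D\bigl(g((1-\delta)x/D),\,b(s)\bigr)\bigr],
\]
where the sum runs over the finitely many gaps $D\ge d$.

By \eqref{eq:regular}, $g(s)/g(x/d)$ stays bounded away from zero, so \eqref{eq:negligible} makes the first term $e^{-\omega(g(x/d))}$. Again by \eqref{eq:regular},
\[
\liminf_{T\to\infty}\frac{g((1-\delta)x/D)}{g(x/d)}\ge(1-\delta)\frac dD .
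\]
Combining this with \eqref{eq:ED} and \eqref{eq:convex} yields
\[
\limsup_{T\to\infty}\frac{\log\PP[R(T)>x_T]}{g(x_T/d)}\le-(1-\delta)\min_{D\ge d}\frac dDJ(D)=-(1-\delta)J(d).
\]
Let $\delta\downarrow0$.
\end{proof}

\subsubsection{Lower bound}\label{app:lower}

The following is the usual truncation and tilting step from the proof of Cram\'er's theorem.

\begin{lemma}\label{lem:tilt}
Let $P\in\Pint$, $y<m(P)$ and $P(X<y)>0$. For every $\epsilon>0$, there is a law $Q$ with bounded support and bounded density $dQ/dP$ such that $m(Q)<y$ and $\kl(Q,P)\le I_P(y)+\epsilon$.
\end{lemma}

\begin{proof}
Since $I_P(z)\le-\log P(X\le z)$, the convex function $I_P$ is finite near $y$, and hence continuous there. Choose $z<y$ with $P(X<z)>0$ and $I_P(z)<I_P(y)+\epsilon$. Put
\[
M_B(\lambda)=\E_P\bigl[e^{-\lambda(X-z)}\mathbf 1\{|X|\le B\}\bigr].
\]
There is $B_0$ such that $M_B'(0)<0$ for all $B\ge B_0$, and $M_{B_0}(\lambda)\to\infty$ as $\lambda\to\infty$. For $B\ge B_0$, the function $M_B$ therefore has a minimizer $\lambda_B>0$. These minimizers are bounded, because $M_{B_0}(\lambda_B)\le M_B(\lambda_B)\le M_B(0)\le1$.

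Let $Q_B$ have density $e^{-\lambda_B(x-z)}\mathbf 1\{|x|\le B\}/M_B(\lambda_B)$ with respect to $P$. Since $M_B'(\lambda_B)=0$, its mean is $z$, and $\kl(Q_B,P)=-\log M_B(\lambda_B)$. Take $B\to\infty$ along a sequence on which $\lambda_B\to\lambda$. Fatou's lemma gives $\liminf M_B(\lambda_B)\ge\E_P[e^{-\lambda(X-z)}]\ge e^{-I_P(z)}$. So $Q=Q_B$ works for some $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume $J(d)<\infty$. Let $y=\mu^*-d$ and $S=\{i:\Delta_i<d\}$. Each $i\in S$ has $P_i(X<y)>0$. Indeed, otherwise non-degeneracy gives $P_i(X\le y)=0$, and then $I_{P_i}(y)=\infty$.

Fix $\delta>0$ with $(1+\delta)c<d$. By Lemma~\ref{lem:tilt}, choose $Q_i$ for $i\in S$ with $m(Q_i)<y$ and
\[
\kappa:=\sum_{i\in S}\kappa_i\le J(d)+\delta,\qquad\text{where }\kappa_i=\kl(Q_i,P_i)>0 .
\]
Set $Q_i=P_i$ for $i\notin S$. Then $\underline Q\in\mathcal L^K$, its best mean is $y$, and all arms of $S$ are suboptimal in it. Write $\QQ$ for probability under $\underline Q$.

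Let $t=\lceil(1+\delta)x_T/d\rceil$. Then $t\to\infty$, and $t\le T$ for large $T$. Consider
\[
\mathcal A=\Bigl\{\sum_{i\in S}\kappa_iN_i(t+1)\le(1+\delta)\kappa g(t)\Bigr\}.
\]
We have $\liminf_T\QQ[\mathcal A]\ge\delta/(1+\delta)$. This follows from Markov's inequality under the first budget condition, and is immediate under the second. On $\mathcal A$, each arm of $S$ has at most $Cg(t)=o(t)$ pulls by round $t$, where $C=(1+\delta)\kappa/\min_{i\in S}\kappa_i$. All other arms have gap at least $d$ in $\underline P$. So, for large $T$, the regret with respect to $\underline P$ satisfies $R(T)\ge R(t)\ge d(t-KCg(t))>x_T$ on $\mathcal A$.

The history up to round $t$ has likelihood ratio $d\QQ/d\PP=e^L$, where
\[
L=\sum_{i\in S}\ \sum_{j\le N_i(t+1)}\log\frac{dQ_i}{dP_i}(X_{i,j}).
\]
Under $\QQ$, the terms for arm $i$ are i.i.d.\ and integrable with mean $\kappa_i$. The strong law of large numbers gives, $\QQ$-almost surely,
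\[
\max_{n\le Cg(t)}\Bigl|\sum_{j\le n}\log\frac{dQ_i}{dP_i}(X_{i,j})-n\kappa_i\Bigr|=o(g(t)).
\]
Hence $\mathcal A'=\mathcal A\cap\{L\le(1+2\delta)\kappa g(t)\}$ also satisfies $\liminf_T\QQ[\mathcal A']>0$. Since $\QQ[\mathcal A']=\E_{\underline P}[e^L\mathbf 1_{\mathcal A'}]$,
\[
\PP[R(T)>x_T]\ge\PP[\mathcal A']\ge e^{-(1+2\delta)\kappa g(t)}\,\QQ[\mathcal A'].
\]
By \eqref{eq:regular}, $\limsup_Tg(t)/g(x_T/d)\le1+2\delta$. The lower limit in the statement is thus at least $-(1+2\delta)^2(J(d)+\delta)$. Let $\delta\downarrow0$.
\end{proof}

\subsubsection{Exact exponents and Pareto optimality}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The first limit and its optimality follow from Theorem~\ref{thm:tail}(ii) and Proposition~\ref{prop:lower}. For the others, write $Y_T=(R(T)-\Delta\gT)^+$. Every policy satisfies
\[
\PP[T^*\ge T]\ge\PP[R(T)>\Delta\gT],\qquad\E[Y_T]\ge\PP[R(T)>\Delta\gT+1].
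\]
Both thresholds are deviation sequences with critical gap $\dmin$, and slow variation gives $g(x_T/\dmin)/g(g(T))\to1$. Proposition~\ref{prop:lower} yields the lower bounds.

For \TAF, \eqref{eq:Z} gives
\[
\PP[T^*\ge T]\le\PP[Z>g(T)],\qquad\E[Y_T]\le\Delta\int_{g(T)}^\infty\PP[Z>z]\,dz .
\]
Theorem~\ref{thm:tail}(i) handles the first quantity. If $J(\dmin)=0$, the bound $\E[Y_T]\le\Delta\E[Z]<\infty$ handles the second. Otherwise take $0<a<a'<J(\dmin)$. For large $T$ and all $z\ge g(T)$, Theorem~\ref{thm:tail}(i) and $g=\omega(\log t)$ give $\PP[Z>z]\le e^{-a'g(z)}\le z^{-2}e^{-ag(g(T))}$. Integrate and let $a\uparrow J(\dmin)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pareto}]
Fix $\underline Q\in\Pexp^K$ with best mean $y$, and a suboptimal arm $i$. Form $\underline P\in\Pexp^K$ by replacing $Q_i$ with $P_i=\frac12Q_i+\frac12\delta_M$. Then $\kl(Q_i,P_i)\le\log2$. For large $M$, arm $i$ is the only optimal arm of $\underline P$, the smallest positive gap of $\underline P$ is $d=m(P_i)-y$, and its rate is $J(d)=I_{P_i}(y)$. For each small $\lambda>0$,
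\[
\liminf_{M\to\infty}I_{P_i}(y)\ge\log2-\log\E_{Q_i}[e^{-\lambda(X-y)}].
\]
Letting $\lambda\downarrow0$ shows that this lower limit is at least $\log2$.

Fix a large $M$ and $\delta\in(0,1)$, and let $\mathcal A=\{N_i(T+1)<\delta T\}$. The expected regret under $\underline Q$ is $o(T)$, so $\QQ[\mathcal A]\to1$. Under $\underline P$, the event $\mathcal A$ implies $R(T)>(1-\delta)dT$. By \eqref{eq:upper} and \eqref{eq:regular},
\[
\liminf_{T\to\infty}\frac{\log(1/\PP[\mathcal A])}{g(T)}\ge(1-\delta)I_{P_i}(y).
\]
The two instances differ only in arm $i$. The chain rule and data processing for relative entropy \citep{gms} therefore give
\[
\E_{\underline Q}[N_i(T+1)]\,\kl(Q_i,P_i)\ \ge\ \mathrm{kl}\bigl(\QQ[\mathcal A],\PP[\mathcal A]\bigr)\ \ge\ \QQ[\mathcal A]\log\frac1{\PP[\mathcal A]}-\log2,
\]
where $\mathrm{kl}$ is the Bernoulli divergence. Divide by $g(T)$, and let $T\to\infty$, then $\delta\downarrow0$, then $M\to\infty$. This gives $\liminf_T\E_{\underline Q}[N_i(T+1)]/g(T)\ge1$ for every suboptimal $i$. By the regret hypothesis, the gap-weighted average of these ratios has upper limit at most one. Hence each ratio tends to one.
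\end{proof}

\end{document}
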